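\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\per}{\operatorname{per}}
\newcommand{\hi}{\mathrm{high}}
\newcommand{\lo}{\mathrm{low}}
\newcommand{\pf}{\noindent{\bf Proof}: }

\begin{document}

\begin{center}
{\LARGE\bf Small $p$-Values of the Permutation Test for Matching: a Converse to the Chernoff Bound for Every Array}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
{\footnotesize\noindent{\sc Summary -}
The $p$-value of the permutation test for matching is a tail probability for the total score of a random pairing of $n$ observations. We show that its logarithm always agrees with that of the Chernoff bound, up to a factor $1+O(1/\log n)$ and an additive $O(\log n)$. No condition is placed on the scores, and both errors have the best possible order. The same holds for Hoeffding's statistic, where the exponent is also given by a convex program. Consequently a $p$-value $p$ can be computed to a given relative accuracy in time $p^{-O(1/\log n)}$ times a polynomial, whereas simulation takes time of order $1/p$. For correlation and linear rank statistics the time is polynomial however small $p$ is.
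}

\section{Introduction}

Permutation tests are often used at levels where a normal approximation gives no information.

{\bf Example 1.} A study records a million traits on $n$ subjects who come in pairs, each pair having shared a household. For every trait a similarity score is computed for any two subjects. Following Goldstein and Rinott (2003), the total score of the true pairs is compared with the totals over all other pairings, which eliminates the unknown baseline similarity. After correction for multiplicity, only $p$-values far below $1/n$ are of interest. The scores may be discrete or heavy tailed, and a few rare shared values may dominate them.

{\bf Example 2.} Given real observations $(x_i,y_i)$, Pitman's test of independence compares $\sum x_iy_i$ with $\sum x_iy_{\sigma(i)}$ for a random permutation $\sigma$. Spearman's test and the other simple linear rank tests have the same form. If the observed association has $p$-value $10^{-30}$, no feasible number of random permutations will reproduce it.

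Both examples fit the following framework. Let $n$ be even, and let $G$ be either the complete graph $K_n$ or the complete bipartite graph $K_{n/2,n/2}$. Give each edge $ij$ a real score $w_{ij}$, and for a matching $M$ set
$$U(M)=\sum_{ij\in M}w_{ij}.$$
Let $\pi$ be uniform on the set $\mathcal M$ of perfect matchings of $G$, and write $U=U(\pi)$. For $K_n$ this is the statistic of Goldstein and Rinott, with $w_{ij}=e_{ij}+e_{ji}$ in their notation. For $K_{n/2,n/2}$ it is that of Hoeffding (1951). For a threshold $u$ define
$$p=P(U\ge u)\quad\mbox{and}\quad I=\sup_{\theta\ge0}\{\theta u-\log Ee^{\theta U}\}.$$
The Chernoff bound is $p\le e^{-I}$. We ask how accurate it is when nothing is known about $w$.

Bounds for the normal approximation of $U$ were given by Bolthausen (1984) for permutations, and by Goldstein and Rinott (2003) and Ghosh (2009) for matchings. They are additive, and at best of order $n^{-1/2}$. Chatterjee (2007) and Goldstein and I\c{s}lak (2014) bound $p$ from above through the moment generating function. Normal approximations with small relative error, in a moderate range and under boundedness or exponential moment conditions, appear in Chen, Fang and Shao (2013), Frolov (2019), and Liu, Liu and Lu (2026). Closest to our question are Woodworth (1970), Trashorras (2008) and Mukherjee (2016). Their results give the limit of $n^{-1}\log p$ when the scores converge to a fixed function and the threshold is proportional to $n$. We know of no earlier lower bound on $p$ that matches the Chernoff exponent for all arrays.

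Throughout, $C$ and $c$ denote positive absolute constants which may change from line to line.

\begin{theorem}\label{main}
For either choice of $G$, every array $w$, and every $u$ with $p>0$,
\begin{equation}\label{eq:main}
I\ \le\ \log\frac1p\ \le\ I+C\Big(\log n+\frac{I}{\log n}\Big).
\end{equation}
The error has the best possible order at every scale. For each integer $1\le k\le n/4$ there are $w$ and $u$ with $n^{-k}\le p\le(2e/n)^k$ and
$$\log\frac1p\ \ge\ I+\frac16\Big(\log n+\frac I{\log n}\Big).$$
\end{theorem}

Thus the conclusion of Cram\'er's theorem, $\log(1/p)\sim I$, holds for every sequence of arrays as soon as $p$ decays faster than any power of $n$. It can fail when $p$ decays like a fixed power.

For Hoeffding's statistic the exponent can be made explicit. With $m=n/2$, let
$$K(y)=\sum_{i,j=1}^m y_{ij}\log(my_{ij}),\qquad
J=\min\Big\{K(y):\ y\mbox{ doubly stochastic},\ \sum_{i,j}w_{ij}y_{ij}\ge u\Big\}.$$

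\begin{theorem}\label{explicit}
For $G=K_{n/2,n/2}$, every array $w$, and every $u$ with $p>0$,
$$\Big|\log\frac1p-J\Big|\le C\Big(\log n+\frac J{\log n}\Big).$$
\end{theorem}

Call $w$ {\em supermodular} if the vertices can be numbered so that $w_{ia}+w_{jb}\ge w_{ib}+w_{ja}$ whenever $i<j$, $a<b$ and these four pairs are edges of $G$. This covers Example 2. It also covers the test for matching with real observations and similarity $x_ix_j$ or $-g(x_i-x_j)$, where $g$ is even and convex.

\begin{theorem}\label{monge}
For either choice of $G$, if $w$ is supermodular and $p>0$, then $p\ge n^{-C}e^{-I}$.
\end{theorem}

These bounds show that importance sampling by exponential tilting, as in Siegmund (1976), can be relied on for any data.

\begin{corollary}\label{alg}
There is a randomized algorithm which, given rational $w$, $u$ and $0<\varepsilon<1$, recognizes the case $p=0$ and otherwise returns $p$ to within a factor $1\pm\varepsilon$ with probability at least $3/4$. Its running time is $p^{-C/\log n}$ times a polynomial in the input length and $1/\varepsilon$. For supermodular arrays the factor $p^{-C/\log n}$ can be omitted.
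\end{corollary}

In particular, all $p$-values down to $n^{-O(\log n)}$ can be approximated in polynomial time. The corollary uses the counting algorithm of Jerrum, Sinclair and Vigoda (2004) for $K_{n/2,n/2}$, and that of OpenAI (2026) for $K_n$. The three theorems use neither. We have not tried to obtain practical constants, and we do not know whether another algorithm could run in polynomial time for all arrays and all $p$.

\section{Proof of Theorem 1}

We tilt the law of $\pi$ until it puts equal mass on the two sides of $u$, take one matching from each side, and exchange edges between them until the threshold is crossed. Using the second matching to keep track of such an exchange is a device of Jerrum and Sinclair (1989). The difficulty is that a single long alternating cycle may carry the score far past $u$. Section \ref{s:core} shows that a cycle on $\ell$ vertices costs only a factor $C^\ell$, although its vertices can be matched in $\ell^{\Theta(\ell)}$ ways. Section \ref{s:pairs} sets up the exchange. Sections \ref{s:small} and \ref{s:large} cut the cycles down to length $O(1+I/\log n)$, and Section \ref{s:sharp} proves sharpness.

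Since $p\ge1/n!$, we may take $n$ large in all upper bounds on $\log(1/p)$. For any set $F$ of $k$ edges,
\begin{equation}\label{spread}
P(F\subset\pi)\le(2e/n)^k .
\end{equation}

\subsection{A Bound for Arbitrary Graphs}\label{s:core}

We use two classical facts. A nonnegative square matrix in which every positive entry lies on a positive diagonal can be made doubly stochastic by scaling its rows and columns (Sinkhorn and Knopp 1967). A doubly stochastic $m\times m$ matrix has permanent at least $m!/m^m\ge e^{-m}$ (Egorychev 1981, Falikman 1981). Hence, if $A\ge0$ and $z$ is doubly stochastic with support inside that of $A$,
\begin{equation}\label{vdw}
\log\per A\ge\sum_{i,j}z_{ij}\log\frac{A_{ij}}{z_{ij}}+\log\frac{m!}{m^m}.
\end{equation}
Indeed, restrict $A$ to the support of $z$ and scale it to be doubly stochastic. Scaling changes both sides equally, and afterwards the sum is nonpositive.

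\begin{lemma}\label{core}
Consider any graph on $2m$ vertices with real scores, a threshold $b$, and $\theta\ge0$. Let $N$ be the number of perfect matchings with $U(M)\ge b$. Let $Z^+$ and $Z^-$ be the sums of $e^{\theta(U(M)-b)}$ over the perfect matchings with $U(M)\ge b$ and $U(M)<b$, respectively. Then
$$Z^+Z^-\le C^mN(Z^++Z^-).$$
\end{lemma}

\pf Any two perfect matchings cross a common bipartition of the vertices, and there are at most $4^m$ bipartitions. It is therefore enough to prove $\min(Z^+,Z^-)\le C^mN$ for a bipartite graph with $m$ rows and $m$ columns. This is clear if $N=0$. Now $Z^+$ is nondecreasing in $\theta$ and equals $N$ at $\theta=0$, while $Z^-$ decreases to $0$. So the claim is also clear if $Z^-\le N$ at $\theta=0$. Otherwise it suffices to treat the $\theta>0$ at which $Z^+=Z^-$.

Discard the edges lying in no perfect matching, and scale the entries $e^{\theta w_{ij}}$ to a doubly stochastic matrix $\lambda$. Put $f_{ij}=-\log\lambda_{ij}\ge0$. For a map $h$ from rows to columns let $f(h)=\sum_if_{ih(i)}$. Then $Q(h)=e^{-f(h)}$ is a probability law under which the $h(i)$ are independent. There is a $t$ such that $\theta(U(\sigma)-b)=t-f(\sigma)$ for all perfect matchings $\sigma$, viewed as permutations. The permutations with $f\le t$ and those with $f>t$ each have $Q$-measure at least $e^{-m}/2$, and $Z^+\le e^t$. It thus suffices to find an absolute constant $L$ for which
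\begin{equation}\label{window}
Q(h\mbox{ is a permutation},\ t-2Lm\le f(h)\le t)\ge e^{-Cm},
\end{equation}
since then $N\ge e^{t-2Lm-Cm}$. We choose $L$ at the end, and no constant before then depends on it. Put $t'=t-Lm$. We may assume that the permutations with $f<t'$ have measure at least $e^{-m}/4$, as otherwise (\ref{window}) holds.

\smallskip
{\em Step 1: maps that are almost permutations.} The maps using an entry with $f_{ij}>6m$ have measure at most $m^2e^{-6m}\le e^{-m}/8$. So the pairs of permutations $(\sigma,\sigma')$ that use no such entry and satisfy $f(\sigma)<t'<f(\sigma')$ have product measure at least $e^{-2m}/64$. Exchange the values of $\sigma$ and $\sigma'$ one row at a time, following the cycles of $\sigma^{-1}\sigma'$. The first map always misses at most one column, and at some time it lies in
$$\mathcal E=\{h:\ h\mbox{ misses at most one column},\ |f(h)-t'|\le6m\}.$$
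The exchange preserves the product measure of the pair, and it can be undone given the set of exchanged rows. Hence $Q(\mathcal E)\ge2^{-m}e^{-2m}/64$.

\smallskip
{\em Step 2: types.} The type of $h$ is the vector $\tau$ with $\tau_i=\lfloor f_{ih(i)}\rfloor$. Write $Q_i$ for the law of $\tau_i$ and $Q(\tau)=\prod_iQ_i(\tau_i)$. Let $\mathcal T$ be the set of types of positive probability for which
$$Q(\mathcal E\,|\,\tau)\ge\frac{Q(\mathcal E)}2\quad\mbox{and}\quad
\prod_i\Big(1+\frac{e^{-\tau_i/2}}{Q_i(\tau_i)}\Big)\le\frac{4^{m+1}}{Q(\mathcal E)}.$$
The first condition has probability at least $Q(\mathcal E)/2$, and the product has mean at most $4^m$. Therefore $Q(\mathcal T)\ge Q(\mathcal E)/4\ge e^{-Cm}$.

Fix $\tau\in\mathcal T$, and set $q_{ij}=Q(h(i)=j\,|\,\tau)$ and $y_{ij}=Q(h(i)=j\,|\,\tau,\mathcal E)$. Given $\tau$ the rows are independent, so subadditivity of entropy gives
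\begin{equation}\label{kl}
\sum y_{ij}\log(y_{ij}/q_{ij})\le-\log Q(\mathcal E\,|\,\tau)\le Cm.
\end{equation}
Replacing $\log$ by $\log^+$ on the left adds at most $\sum q_{ij}=m$. Where $q_{ij}>0$ we have $q_{ij}=\lambda_{ij}/Q_i(\tau_i)$, and hence $q_{ij}/\sqrt{\lambda_{ij}}\le e^{-\tau_i/2}/Q_i(\tau_i)$. The second condition on $\tau$ now yields
\begin{equation}\label{root}
\sum y_{ij}\log^+\big(y_{ij}/\sqrt{\lambda_{ij}}\big)\le Cm.
\end{equation}

{\em Step 3: correcting the marginals.} The rows of $y$ sum to $1$. By the definition of $\mathcal E$, the excesses of its column sums over $1$ add up to at most $1$. Regard $\lambda-y$ as a flow, with positive entries directed from row to column and negative entries from column to row. Its total supply is at most $1$. Cancelling directed cycles produces an acyclic flow $\phi$ with the same row and column sums, in which each $\phi_{ij}$ lies between $0$ and $\lambda_{ij}-y_{ij}$. In particular $z=y+\phi$ is doubly stochastic.

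List the $2m$ vertices in a topological order for $\phi$, and let $k_{ij}\ge1$ be the distance in the list between row $i$ and column $j$. At most one unit of flow crosses each gap in the list, so $\sum|\phi_{ij}|k_{ij}\le2m$. At most $2m$ entries have any given distance, and $x\log(1/x)\le xk+e^{-k}$. Consequently
\begin{equation}\label{flow}
\sum|\phi_{ij}|\log(e/|\phi_{ij}|)\le6m.
\end{equation}
If $\phi_{ij}>0$, then $\phi_{ij}\le\lambda_{ij}$, so $f_{ij}\le\log(1/\phi_{ij})$. If $\phi_{ij}<0$, then $|\phi_{ij}|\le y_{ij}$, so
$$|\phi_{ij}|f_{ij}\le2|\phi_{ij}|\log(1/|\phi_{ij}|)+2y_{ij}\log^+\big(y_{ij}/\sqrt{\lambda_{ij}}\big).$$
By (\ref{root}) and (\ref{flow}), $\sum|\phi_{ij}|f_{ij}\le Cm$. The rows of $\phi$ sum to zero, and $\tau_i\le f_{ij}<\tau_i+1$ on the support of $y$. Thus $\sum\phi_{ij}^+\tau_i=\sum\phi_{ij}^-\tau_i\le\sum\phi_{ij}^-f_{ij}$, and
\begin{equation}\label{near}
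\sum z_{ij}|f_{ij}-\tau_i|\le m+\sum\phi_{ij}^+(f_{ij}+\tau_i)\le Cm.
\end{equation}

{\em Step 4: counting.} Let $A^\tau_{ij}=\lambda_{ij}e^{-2|f_{ij}-\tau_i|}$ on the edges, and $0$ elsewhere. On $[0,1]$, moving $x$ by $\delta$ changes $x\log x$ by at most $\delta\log(e/\delta)$. Applying (\ref{vdw}) with $z$, then Step 3, and then (\ref{kl}), we get
$$\log\per A^\tau\ge\sum y_{ij}\log\frac{\lambda_{ij}}{y_{ij}}-Cm\ge\log Q(\tau)-Cm.$$
Every $\tau\in\mathcal T$ satisfies $|\sum_i\tau_i-t'|\le7m$, and $\sum_{k\in\mathbb Z}e^{-|x-k|}\le4$ for all $x$. Summing over $\mathcal T$ and using the triangle inequality therefore gives
$$e^{-Cm}\le\sum_{\tau\in\mathcal T}\per A^\tau\le e^{7m}4^m\sum_\sigma Q(\sigma)e^{-|f(\sigma)-t'|},$$
where $\sigma$ runs over permutations. So the last sum is at least $e^{-C_1m}$ for an absolute $C_1$. Take $L=C_1+1$. The terms with $|f(\sigma)-t'|>Lm$ contribute at most $e^{-Lm}\le e^{-C_1m}/2$, and (\ref{window}) follows. $\Box$

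\subsection{Pairs of Matchings}\label{s:pairs}

We return to $G$, and now also allow matchings that are not perfect. The {\em deficiency} of $M$ is $k(M)=n/2-|M|$. We use two measures: the uniform law $\nu_0$ on $\mathcal M$, and
$$\nu_1(M)=n^{-7k(M)}/|\mathcal M|$$
on all matchings. Every matching is contained in a perfect one. Hence the matchings of deficiency $k$ have $\nu_1$-measure at most $n^{-6k}$, and (\ref{spread}) holds for $\nu_1$ with an extra factor $2$.

Let $\nu$ be either measure, and consider only matchings in its support. Call $M$ {\em high} if $U(M)\ge u$, and {\em low} otherwise. We seek lower bounds on $\nu(\hi)$, so we may suppose that $\nu(\hi)<1/2$. There is then a $\theta>0$ for which the measure $W(M)=\nu(M)e^{\theta(U(M)-u)}$, whose total mass we call $Z$, satisfies
\begin{equation}\label{balance}
W(\hi)=W(\lo)=Z/2,\qquad Z\ge e^{-I},\qquad W\le\nu\ \mbox{ on low matchings}.
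\end{equation}
The {\em weight} of a pair of matchings $(X,Y)$ is $W(X)W(Y)$. The components of the multigraph $X+Y$ are alternating paths and cycles, a doubled edge being counted as a cycle. To {\em flip} a component is to exchange its edges between $X$ and $Y$.

Call $(X,Y)$ a {\em boundary pair} if $X$ is low and differs from some high matching in at most a fixed absolute number of edges. By (\ref{balance}),
\begin{equation}\label{boundary}
\mbox{the boundary pairs have total weight at most }n^C\nu(\hi)Z.
\end{equation}
For a subgraph $H$ of $G$, call $(X,Y)$ {\em $(H,\ell)$-critical} if $X$ is low, at most $\ell$ cycles of $X+Y$ lie in $H$, and $X$ can be made high by flipping one component that lies in $H$ and has at most $\ell$ vertices.

\begin{lemma}\label{critical}
The $(H,\ell)$-critical pairs have total weight at most $n^CC^\ell\nu(\hi)Z$.
\end{lemma}

\pf Choose one such component for each critical pair. Group the pairs by the vertex set $B$ of this component, its two ends if it is a path, and the restrictions $X_0,Y_0$ of $X,Y$ to the complement of $B$. Let $H_B$ be the subgraph of $H$ induced on $B$. In the case of a path, close it to an even cycle by adding to $H_B$ a path of two or three new edges of score $0$, with new inner vertices.

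The restrictions of $X$ and $Y$ to $B$ extend uniquely to perfect matchings of $H_B$. With $b=u-U(X_0)$, the first has score less than $b$ and the second has score at least $b$. Conversely, a perfect matching of $H_B$ is determined by its restriction to $B$, and the sizes of these restrictions differ by at most one. Lemma \ref{core} therefore bounds the weight of the group by
$$n^CC^\ell\sum\nu(X')W(Y').$$
Here $X'$ and $Y'$ are formed by adding such restrictions to $X_0$ and $Y_0$, and $X'$ is required to be high.

At most $2\ell$ cycles of $X'+Y'$ lie in $H$. The set $B$ consists of some of these cycles, together with the components containing the two ends, if there are ends. So each $(X',Y')$ arises from at most $n^24^\ell$ groups. Summing over groups proves the lemma. $\Box$

\subsection{The Case $I\le n^{31/32}$}\label{s:small}

Here we work with $\nu_1$, which lets us cut cycles, and afterwards repair the cuts.

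First we normalize the scores. Let $d=\lceil n^{0.99}\rceil$, and maximize $\sum w_{ij}y_{ij}$ over edge values $y_{ij}\in[0,1]$ that sum to $d$ at every vertex. Linear programming duality gives numbers $v_i$ such that the maximizer has $y_{ij}=1$ when $w_{ij}>v_i+v_j$, and $y_{ij}=0$ when $w_{ij}<v_i+v_j$. Replacing $w_{ij}$ by $w_{ij}-v_i-v_j$ and $u$ by $u-\sum v_i$ changes neither $p$ nor $I$. Thus we may assume that each vertex meets at most $d$ edges of positive score, and that $w_{ij}\ge0$ whenever $y_{ij}>0$.

\begin{lemma}\label{repair}
After this normalization, $\nu_1(\hi)\le2p+\exp(-cn^{0.98})$.
\end{lemma}

\pf Call $M$ {\em repairable} if $G$ has a path $i,a,a',b',b,j$ in which $i$ and $j$ are uncovered, the edges $aa'$ and $bb'$ belong to $M$ and have score at most $0$, and the other three edges have score at least $0$. Augmenting along this path does not decrease $U$, and it multiplies $\nu_1$ by $n^7$. Each result has at most $n^6$ preimages. So the high repairable matchings have measure at most $\nu_1(\hi)/n$. It remains to bound the measure of the matchings that are neither perfect nor repairable.

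Deficiencies above $d/10$ contribute at most $n^{-d/10}$. For a smaller deficiency, condition on the uncovered set and choose $i,j$ in it that are adjacent in $G$. The remaining vertices are matched uniformly. Make $\lfloor d/10\rfloor$ trials. In each, choose distinct covered vertices $a,b$, not yet exposed, with $y_{ia}>0$ and $y_{jb}>0$, and expose their partners $a',b'$. The choice is possible because every vertex has at least $d$ neighbors in the support of $y$.

Let $S$ consist of $a$, $b$, their neighbors along edges of positive score, and all uncovered or previously exposed vertices. Then $|S|\le3d$. At least $nd/2-3d^2\ge nd/4$ edges in the support of $y$ avoid $S$. Each of them equals $a'b'$ with conditional probability at least $n^{-2}$, and in that event $M$ is repairable. Hence all trials fail with probability at most $\exp(-cd^2/n)$. $\Box$

\medskip
Take $\nu=\nu_1$ and $\theta$ as in (\ref{balance}). Let $H$ consist of the edges with $\theta w_{ij}>11\log n$, and let $\ell$ be the least even integer with $\ell\ge400(I+2)/\log n$.

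\begin{lemma}\label{few}
The graph $H$ does not contain $\ell$ disjoint edges.
\end{lemma}

\pf Suppose that $F$ is a set of $\ell$ such edges. Call $M$ {\em blocked} if every edge of $F$ meets an edge of $M$ of positive score. A blocked matching contains at least $\ell/2$ of the at most $2\ell d$ positive edges meeting $F$. By (\ref{spread}) and (\ref{balance}), the low blocked matchings have $W$-measure at most
$$2(8e^2d/n)^{\ell/2}\le n^{-\ell/400}\le Z/4.$$
If $M$ is not blocked, some edge of $F$ can be inserted after deleting at most two edges of nonpositive score. This multiplies $W$ by at least $n^{11-7}$, and each result has at most $n^3$ preimages. So the unblocked matchings have $W$-measure at most $Z/n$. Together these bounds contradict $W(\lo)=Z/2$. $\Box$

\medskip
The pairs $(M,M')$ with $M$ low and $M'$ high have total weight $Z^2/4$. Transform each into $(M',M)$, one component at a time, in an order determined by the multigraph $M+M'$. A doubled edge needs no action, and any other component lying in $H$ is flipped in one step. Each remaining component is divided by its edges outside $H$ into segments, which are paths in $H$ or single vertices. Treat the segments in their order along the component, as follows. Delete the edges adjoining the segment, if they are still present, and flip the segment. Then reinsert each deleted edge whose adjoining segments have all been treated, giving it to the matching that did not originally contain it.

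At any time at most three edges are missing, and none of them is in $H$. So every intermediate pair $(X,Y)$ has weight at least $n^{-C}W(M)W(M')$. It determines $(M,M')$ once the missing edges, their owners and the step number are specified, which leaves at most $n^C$ possibilities.

Stop just before $X$ first becomes high. If the next step deletes or inserts an edge, then $(X,Y)$ is a boundary pair. Otherwise it is $(H,4\ell)$-critical, since by Lemma \ref{few} fewer than $2\ell$ edges of $X+Y$ lie in $H$. By (\ref{boundary}) and Lemma \ref{critical},
$$Z^2/4\le n^CC^\ell\nu_1(\hi)Z,\qquad\mbox{so}\qquad\nu_1(\hi)\ge n^{-C}C^{-\ell}e^{-I}.$$
The last quantity is at least $\exp(-2n^{31/32})$. Lemma \ref{repair} now gives $p\ge\nu_1(\hi)/4$, which proves (\ref{eq:main}) in this case.

\subsection{The Case $I>n^{31/32}$}\label{s:large}

Now we take $\nu=\nu_0$ and split long cycles by switches. Let $\ell$ be the least even integer with $\ell\ge50I/\log n$, so that $\ell\ge n^{15/16}$, and let $s=\lceil n^{1/8}\rceil$.

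An {\em arc} is an oriented edge. In the bipartite case all arcs go from the first side to the second. Two disjoint arcs $(i,j)$ and $(a,b)$ are {\em switchable} if $w_{ib}+w_{aj}\ge w_{ij}+w_{ab}$, and the corresponding {\em switch} replaces them by $(i,b)$ and $(a,j)$. A set of arcs is {\em stable} if no two of its members are switchable. A perfect matching is {\em rigid} if some $\ell/2$ of its edges can be oriented and divided into $s$ stable sets.

\begin{lemma}\label{rigid}
$\nu_0(\mathrm{rigid})\le n^{-\ell/35}$.
\end{lemma}

\pf We use the method of Kleitman and Winston (1982). Let $A$ be a set of more than $n^{7/4}$ arcs. Applying Cauchy--Schwarz twice shows that at least $|A|^4/n^4\ge|A|^2/\sqrt n$ quadruples $(i,j,a,b)$ have all of $(i,j),(a,b),(i,b),(a,j)$ in $A$. At most $2n|A|$ of these have $i=a$ or $j=b$. By the symmetry between $j$ and $b$, the arcs $(i,j)$ and $(a,b)$ are switchable for at least half of the others. So some arc of $A$ is switchable with at least $|A|/(4\sqrt n)$ arcs of $A$.

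Given a stable set $S$, start with $A$ equal to the set of all arcs. While $|A|>n^{7/4}$, remove from $A$ the first such arc in a fixed order. If this arc belongs to $S$, record it, and also remove every arc switchable with it. At most $r=\lceil\sqrt n\log n\rceil$ arcs are recorded, and they determine the whole process. The recorded arcs and the final $A$ together contain $S$. Hence there is a family of at most $n^{2r}$ sets, each with at most $2n^{7/4}$ arcs, such that every stable set lies in one of them.

A rigid matching has $\ell/2$ edges in a union of $s$ of these sets. By (\ref{spread}), this has probability at most $n^{2rs}(Cn^{7/8}/\ell)^{\ell/2}$. The lemma follows, since $rs=o(\ell)$ and $\ell\ge n^{15/16}$. $\Box$

\medskip
Call a pair $(M,M')$, with $M$ low and $M'$ high, {\em good} if $M+M'$ has at most $\ell$ cycles and no rigid matching can be reached from $M$ by $n/(2s)$ or fewer switches. Any given matching can be reached in this way from at most $n^{n/s}=e^{o(\ell)}$ matchings. For fixed $M'$ and uniform $M$, expose $M$ along the cycles of $M+M'$. When $k$ edges remain, the next one closes a cycle with conditional probability at most $1/k$. So more than $\ell$ cycles occur with probability at most $(e(1+\log n)/\ell)^\ell$.

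It follows that, for each high $M'$, the low $M$ for which $(M,M')$ is not good have $\nu_0$-measure at most $n^{-\ell/40}\le e^{-I}/4$. By (\ref{balance}), the good pairs have total weight at least $Z^2/8$.

Take a good pair and orient its cycles. Switching two arcs of $M$ on the same cycle splits that cycle in two. Keep switching such switchable arcs for as long as this can be done with both new cycles containing at least $s$ edges of $M'$. Each switch increases the number of cycles of that size. So we stop, at a matching $M^*$, after at most $n/(2s)$ switches. Then $U(M^*)\ge U(M)$, and $M^*+M'$ has at most $2\ell$ cycles.

Each of these cycles has fewer than $2\ell$ vertices. Otherwise, take $\ell/2$ consecutive arcs of $M^*$ on a longer cycle, and sort them by position modulo $s$. Because the process has stopped, each class is stable. Then $M^*$ would be rigid, although the pair is good.

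The good pairs for which $M^*$ is high have weight at most $n^{n/s}pZ$, since $W(M)\le\nu_0(M)=\nu_0(M^*)$. For any other good pair, flip the cycles of $M^*+M'$ one at a time, and stop just before the first matching becomes high. The resulting pair is $(G,2\ell)$-critical. Its weight is at least $W(M)W(M')$, and it arises from at most $4^\ell n^{n/s}$ good pairs. By Lemma \ref{critical},
$$Z^2/8\le n^CC^\ell pZ.$$
As $Z\ge e^{-I}$, this completes the proof of (\ref{eq:main}).

\subsection{Sharpness}\label{s:sharp}

Fix disjoint edges $a_1b_1,\ldots,a_kb_k$, with all $a_i$ on the same side in the bipartite case. We give two arrays for which $U\ge u$ exactly when $\pi$ contains all $k$ edges. For both, $n^{-k}\le p\le(2e/n)^k$, and hence $I\le k\log n$.

For the first, give these edges score $1$ and all others score $0$, and let $u=k-1/2$. Then $P(U=k-1)\ge pn/4$. So for every $\theta$,
$$Ee^{\theta(U-u)}\ge pe^{\theta/2}+\frac{pn}4e^{-\theta/2}\ge p\sqrt n.$$

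For the second, let $k\ge2$ and $u=1/2$. Give $a_1b_1$ score $1$. Give score $0$ to the other edges $a_ib_j$ with $i\le j$, to $a_kb_1$, and to the edges avoiding all $a_i$ and $b_i$. Give every remaining edge score $-1$. Each increasing sequence from $1$ to $k$ defines a cyclic permutation, and with it a matching of the $a_i$ to the $b_i$ of total score $0$. Hence $P(U=0)\ge2^{k-2}p$, and as before $Ee^{\theta(U-u)}\ge2^{k/2}p$.

The better of the two arrays has
$$\log\frac1p-I\ge\frac12\max(\log n,\,k\log2)\ge\frac{\log n+k}6.$$
Since $k\ge I/\log n$, Theorem \ref{main} is proved. $\Box$

\section{Proof of Theorem 2}

By (\ref{vdw}), $\log Ee^{\theta U}\ge\theta\sum w_{ij}y_{ij}-K(y)$ for every doubly stochastic $y$. Hence $I\le J$, and Theorem \ref{main} gives the upper bound on $\log(1/p)$.

For the lower bound we use the entropy argument of Radhakrishnan (1997); see also Cuckler and Kahn (2009). Let $\sigma$ be uniform among the permutations with $U(\sigma)\ge u$, and set $y_{ij}=P(\sigma(i)=j)$. Then $K(y)\ge J$. Reveal the values $\sigma(i)$ in decreasing order of independent uniform labels $t_i\in[0,1]$. Let $R_i$ be the sum of $y_{ij}$ over the columns still unused when row $i$ is reached. The chain rule and nonnegativity of relative entropy give
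$$\log(m!\,p)\le\sum_iE\log\big(R_i/y_{i\sigma(i)}\big).$$
Writing $x=y_{i\sigma(i)}$, we have $E(R_i\,|\,\sigma,t_i)=x+t_i(1-x)$. By Jensen's inequality,
$$E(\log R_i\,|\,\sigma)\le\int_0^1\log(x+t(1-x))\,dt\le-1+x\log(e/x).$$
Since $m!\ge(m/e)^m$, it follows that
$$\log(1/p)\ge K(y)-\sum y_{ij}^2\log(e/y_{ij}).$$

The entries $y_{ij}\le e^2/m$ contribute at most $C\log n$ to the last sum. For the others, write $K(y)=\sum\kappa(y_{ij})$, where $\kappa(x)=x\log(mx)-x+1/m\ge0$. If $e^2/m<x\le1$, then $\kappa(x)\ge\frac12x\log(mx)$. Considering $x\le m^{-1/2}$ and $x>m^{-1/2}$ separately shows that $x^2\log(e/x)\le C\kappa(x)/\log n$. Thus
$$\log(1/p)\ge(1-C/\log n)K(y)-C\log n,$$
and the theorem follows. $\Box$

\section{Proof of Theorem 3}

Take $\nu=\nu_0$ and $\theta$ as in (\ref{balance}). For supermodular scores a cycle of any length can be flipped in small steps without loss of weight. We adapt the paths that Dyer, Jerrum and M\"uller (2017) constructed for monotone graphs. These rest on the mountain climbing theorem (see Goodman, Pach and Yap 1989): two continuous, piecewise linear, nowhere constant paths in an interval, each running from its bottom to its top, can be traversed together at equal heights, if backward motion is allowed.

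Consider a cycle of $X+Y$ with at least four vertices, and call its vertices alternately rows and columns. To each column attach the closed interval between the numbers of its two neighboring rows. The cycle consists of two paths from its lowest row to its highest. The mountain climbing theorem gives a sequence of pairs of columns $(a,b)$, one on each path, whose intervals intersect. It starts with the neighbors of the lowest row and ends with those of the highest, and each member moves by at most one column per step.

For such a pair, exchange between $X$ and $Y$ the edges on the part of the cycle that joins $a$ to $b$ through the lowest row. One of the two columns, say $a$, now has both its edges in $X$, and $b$ has both its edges in $Y$. As the intervals intersect, there are a neighbor $i$ of $a$ and a neighbor $j$ of $b$ with $(i-j)(a-b)\le0$. Replace $ia$ by $ib$ in $X$, and $jb$ by $ja$ in $Y$. This gives two perfect matchings. By supermodularity, the sum of their scores is at least the original sum.

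Given $M$ low and $M'$ high, treat the cycles of $M+M'$ in turn, making all choices by a rule that depends only on this multigraph. We obtain a sequence of pairs from $(M,M')$ to $(M',M)$ in which consecutive pairs differ in a bounded number of edges. Each has weight at least $W(M)W(M')$. Each also determines $(M,M')$ once $i,j,a,b$ and the number of completed cycles are specified. The pair just before the first matching becomes high is a boundary pair. By (\ref{boundary}), $Z^2/4\le n^CpZ$, and so $p\ge n^{-C}e^{-I}$. $\Box$

\section{Proof of Corollary 1}

We use the following result. The number of perfect matchings of a graph can be estimated to within a factor $1\pm\varepsilon$, with failure probability $\delta$, in time polynomial in the size of the graph, $1/\varepsilon$ and $\log(1/\delta)$. This is due to Jerrum, Sinclair and Vigoda (2004) for bipartite graphs, and to OpenAI (2026) in general; see also Liu and Meng (2026). It extends to positive rational edge activities, by clearing denominators and replacing each edge with a standard gadget of polynomial size. By self-reducibility (Jerrum, Valiant and Vazirani 1986), it also yields a sampler with total variation error $\delta$, in time polynomial in the input length and $1/\delta$.

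Make $w$ and $u$ integers, and then replace $u$ by $u-1/2$, which leaves $p$ unchanged. Compute $U^*=\max_{\mathcal M}U$ by the algorithm of Edmonds (1965). If $U^*<u$, then $p=0$. Otherwise $\Delta=U^*-u$ is positive, and we consider
$$\varphi(\theta)=Ee^{\theta(U-u)}=e^{\theta\Delta}Ee^{-\theta(U^*-U)}.$$
The last expectation is nonincreasing in $\theta$ and at least $1/n!$. Hence one of the values $\theta=k/\Delta$, for integers $0\le k\le\lceil\log n!\rceil$, satisfies $\varphi(\theta)\le e^{1-I}$.

The activities $e^{\theta w_{ij}}$ may have too many digits, so we truncate them. Edmonds' algorithm supplies nonnegative numbers $s_e$ and $z_S$, for the edges $e$ and for polynomially many odd vertex sets $S$, such that on $\mathcal M$
$$U^*-U(M)=\sum_{e\in M}s_e+\sum_Sz_S(|M\cap\partial S|-1).$$
Here $\partial S$ is the set of edges leaving $S$, so every term is nonnegative. For $\theta>0$, truncate each $s_e$ and $z_S$ at $T/\theta$. The right side is still a constant plus a sum of edge scores. Its value changes only if it is at least $T/\theta$ both before and after truncation. So the terms of $\sum_Me^{-\theta(U^*-U(M))}\ge1$ change by at most $n!e^{-T}$ in total. Take $T=\log(n!/\delta)$ for a desired accuracy $\delta$, and round the resulting activities. We can then estimate $\varphi(\theta)$, and sample from the law $P_\theta(M)\propto e^{\theta U(M)}$, in polynomial time.

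Estimate $\varphi$ at every grid point to within a factor $1\pm\varepsilon/4$, and choose the $\theta$ with the smallest estimate $\hat\varphi$. We have
$$p=\varphi(\theta)E_\theta\xi,\qquad\mbox{where}\qquad\xi=e^{-\theta(U-u)}{\bf 1}(U\ge u)\in[0,1].$$
Both $\varphi(\theta)$ and $\hat\varphi$ are within a constant factor of $e^{-I}$. By Theorem \ref{main}, $E_\theta\xi\ge\gamma$ for $\gamma=n^{-C}\hat\varphi^{\,C/\log n}$. Average $\xi$ over $C/(\varepsilon^2\gamma)$ independent samples, each with total variation error at most $\varepsilon\gamma/10$. By Chebyshev's inequality, $\hat\varphi$ times this average has the required accuracy. The bound on the running time follows from $\hat\varphi\ge p/2$. For supermodular arrays, Theorem \ref{monge} allows $\gamma=n^{-C}$. $\Box$

\section*{References}
{\footnotesize\parindent0pt\parskip3pt

Bolthausen, E. (1984) An estimate of the remainder in a combinatorial central limit theorem, {\em Z. Wahrsch. Verw. Gebiete}, 66, 379--386.

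Chatterjee, S. (2007) Stein's method for concentration inequalities, {\em Probab. Theory Related Fields}, 138, 305--321.

Chen, L. H. Y., Fang, X. and Shao, Q.-M. (2013) From Stein identities to moderate deviations, {\em Ann. Probab.}, 41, 262--293.

Cuckler, B. and Kahn, J. (2009) Entropy bounds for perfect matchings and Hamiltonian cycles, {\em Combinatorica}, 29, 327--335.

Dyer, M., Jerrum, M. and M\"uller, H. (2017) On the switch Markov chain for perfect matchings, {\em J. ACM}, 64(2).

Edmonds, J. (1965) Maximum matching and a polyhedron with 0,1-vertices, {\em J. Res. Nat. Bur. Standards}, 69B, 125--130.

Egorychev, G. P. (1981) The solution of van der Waerden's problem for permanents, {\em Adv. Math.}, 42, 299--305.

Falikman, D. I. (1981) Proof of the van der Waerden conjecture on the permanent of a doubly stochastic matrix, {\em Mat. Zametki}, 29, 931--938.

Frolov, A. N. (2019) On large deviations for combinatorial sums, arXiv:1901.04244.

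Ghosh, S. (2009) $L^p$ bounds for a central limit theorem with involutions, arXiv:0905.1150.

Goldstein, L. and I\c{s}lak, \"U. (2014) Concentration inequalities via zero bias couplings, {\em Statist. Probab. Lett.}, 86, 17--23.

Goldstein, L. and Rinott, Y. (2003) A permutation test for matching and its asymptotic distribution, {\em Metron}, 61, 375--388; arXiv:math/0511427.

Goodman, J. E., Pach, J. and Yap, C. K. (1989) Mountain climbing, ladder moving, and the ring-width of a polygon, {\em Amer. Math. Monthly}, 96, 494--510.

Hoeffding, W. (1951) A combinatorial central limit theorem, {\em Ann. Math. Statist.}, 22, 558--566.

Jerrum, M. and Sinclair, A. (1989) Approximating the permanent, {\em SIAM J. Comput.}, 18, 1149--1178.

Jerrum, M., Sinclair, A. and Vigoda, E. (2004) A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, {\em J. ACM}, 51, 671--697.

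Jerrum, M., Valiant, L. and Vazirani, V. (1986) Random generation of combinatorial structures from a uniform distribution, {\em Theoret. Comput. Sci.}, 43, 169--188.

Kleitman, D. J. and Winston, K. J. (1982) On the number of graphs without 4-cycles, {\em Discrete Math.}, 41, 167--172.

Liu, C. and Meng, B. (2026) A simplified proof of the FPRAS for counting perfect matchings, arXiv:2610.26803.

Liu, H.-L., Liu, S.-H. and Lu, D. (2026) Refined Cram\'er-type moderate deviations by Stein's method under dependence, arXiv:2610.29078.

Mukherjee, S. (2016) Estimation in exponential families on permutations, {\em Ann. Statist.}, 44, 853--875.

OpenAI (2026) A fully polynomial randomized approximation scheme for perfect matchings in general graphs, preprint, github.com/openai/math.

Radhakrishnan, J. (1997) An entropy proof of Bregman's theorem, {\em J. Combin. Theory Ser. A}, 77, 161--164.

Siegmund, D. (1976) Importance sampling in the Monte Carlo study of sequential tests, {\em Ann. Statist.}, 4, 673--684.

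Sinkhorn, R. and Knopp, P. (1967) Concerning nonnegative matrices and doubly stochastic matrices, {\em Pacific J. Math.}, 21, 343--348.

Trashorras, J. (2008) Large deviations for symmetrised empirical measures, {\em J. Theoret. Probab.}, 21, 397--412.

Woodworth, G. G. (1970) Large deviations and Bahadur efficiency of linear rank statistics, {\em Ann. Math. Statist.}, 41, 251--283.

}

\end{document}
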